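# Inductive Inquiry via Rankings of Formulas

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When the data contradict a theory, some part of the theory has to go. A scientist with a taste for simplicity will sacrifice its most complicated parts. But complication can be measured in several ways, and she might follow either of these rules.

(a) Protect the shorter formulas.

(b) Protect the formulas with fewer nested quantifiers, and among these the shorter.

Each rule puts all formulas in a fixed order of priority, and each gives up no more than consistency demands. The usual standards of rational theory change do not separate them. Does it matter which one she follows?

Martin and Osherson's essay [12] supplies the means to decide. It represents a scientist by a starting theory and a revision function, and asks whether revision leads her to the right answer as the data accumulate. Its best behaved revision functions come from a single construction, which works through a transfinite list of sets of formulas and retains whatever it consistently can. The lists used there have lengths $\omega$, $\omega\cdot 2$, $\omega\cdot 3$ and $\omega^2+\omega$, as convenience dictates.

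This suggests a question that the essay does not raise. Suppose that the list is a *ranking* of single formulas, as in (a) and (b). How long must it be, if no inductive power is to be lost? When all atomic formulas and their negations are observable, the answer is $\omega^2$. In more detail, we prove the following.

- Rule (a), whose ranking has length $\omega$, can be used to solve only those problems that *every* revision function can be used to solve.
- With the observables just mentioned, rule (b) can be used to solve all problems that *any* revision function can. It does so efficiently, from a consistent starting theory chosen for the problem. Its ranking has length $\omega^2$. This also settles two questions left open in [12].
- With a binary predicate and infinitely many constants, one of these problems defeats every ranking shorter than $\omega^2$. If infinitely many sentence letters are present as well, each step from $\omega\cdot m$ to $\omega\cdot(m+1)$ adds power.
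- If a single sentence letter is unobservable, a problem may be solvable by revision but by no ranking at all. Yet if the scientist may introduce infinitely many unobservable letters of her own, length $\omega\cdot 2$ suffices for every problem solvable by revision, and no smaller length does.

Section 2 reviews the paradigm and introduces rankings. Rules (a) and (b) are compared in Section 3. Lower bounds on length occupy Section 4, and unobservable vocabulary Section 5. Proofs are collected in Section 6. No computability is required of scientists or theories.

## 2. Revision by ranking

### 2.1. The paradigm

The definitions in this subsection come from [10, 12]. Fix a countable first-order vocabulary **Sym**, which may include sentence letters. The formulas with identity, in variables $v_0,v_1,\dots$, make up $\mathcal L_{form}$. The atomic formulas and their negations make up $\mathcal L_{basic}$. All structures are countable. We write $B\models\varphi$ if every structure and assignment satisfying $B$ satisfy $\varphi$. The class of structures that satisfy $B$ under some assignment is $MOD(B)$.

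The observable formulas form a nonempty set $\mathbf{Obs}\subseteq\mathcal L_{form}$. *We assume throughout that* **Obs** *is closed under negation*, up to logical equivalence. The consistent finite sequences over **Obs** make up $SEQ$, and $content(\sigma)$ is the set of formulas in $\sigma$.

By a *world* we mean a pair $w=(\mathcal S,h)$, where $h$ maps the variables onto the domain of the structure $\mathcal S$. The set of formulas true in $w$ is $Th(w)$. An *environment* for $w$ is an infinite sequence $e$ with range $Th(w)\cap\mathbf{Obs}$. Its first $k$ members form $e[k]$.

A *proposition* is a nonempty class of structures, and a *problem* is a collection of pairwise disjoint propositions. If $\mathcal S\in P\in\mathbf P$, then the world $(\mathcal S,h)$, its environments and their initial segments are said to be *for* $P$, and for $\mathbf P$.

A *scientist* $\Psi$ maps members of $SEQ$ to classes of structures. It is *correct for* $P$ at $\sigma$ if $\emptyset\ne\Psi(\sigma)\subseteq P$. It *solves* $\mathbf P$ if, whenever $e$ is an environment for $P\in\mathbf P$, it is correct for $P$ at $e[k]$ from some $k$ onward. The least such $k$ is its *success point* on $e$. It solves $\mathbf P$ *efficiently* if, in addition, no scientist has a success point that is at least as early on all environments for $\mathbf P$ and earlier on one.

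A formula $\varphi\in B$ is $\sigma$-*innocent* if every subset of $B$ consistent with $content(\sigma)$ remains so when $\varphi$ is added. A *revision function* assigns to $B$ and $\sigma$ a consistent set $B\dotplus\sigma\subseteq B\cup content(\sigma)$ that contains the data and the $\sigma$-innocent formulas. It is *maxichoice* if it always picks a maximal such set. It is *definite* if it always picks the least such set in one fixed total order of the sets of formulas. The *revision-based* scientist $\lambda\sigma\,.\,B\dotplus\sigma$ conjectures $MOD(B\dotplus\sigma)$ on data $\sigma$.

**(1) Definition:** A problem $\mathbf P$ is *feasible* if for every $P\in\mathbf P$ and every $\sigma$ for $P$, some $Y\subseteq\mathcal L_{form}$ satisfies $\emptyset\neq MOD(Y\cup content(\sigma))\subseteq P$.

Any problem solved by a revision-based scientist is feasible [12, Proposition 46]. It suffices to extend $\sigma$ to an environment for $P$ and let $Y$ be a late conjecture. So the solvable, feasible problems are the most that revision can hope for.

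### 2.2. Rankings

**(2) Definition:** A *ranking* of *length* $\kappa$ is a sequence $\rho=(\varphi_\xi)_{\xi<\kappa}$ of formulas, where $\kappa$ is an ordinal. Given $\sigma\in SEQ$, the formula $\varphi_\xi$ is *kept* if it is consistent with $content(\sigma)$ together with the formulas kept before it. Otherwise it is *rejected*. The data and the kept formulas make up $\rho[\sigma]$. The ranking *solves* $\mathbf P$ if the scientist $\sigma\mapsto MOD(\rho[\sigma])$ does.

By compactness, $\rho[\sigma]$ is consistent. The positions $\omega\cdot j+k$, for $k\in N$, form *block* $j$ of the ranking.

A ranking is *total* if it lists every formula exactly once. For total $\rho$, let $B\dotplus_\rho\sigma$ be $\rho'[\sigma]$, where $\rho'$ is the subsequence of $\rho$ formed by the members of $B$.

**(3) Lemma:** If $\rho$ is total then $\dotplus_\rho$ is a definite maxichoice revision function.

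This is the case of [12, Proposition 43] in which the listed sets are singletons, and it is easy to see directly. The set $B\dotplus_\rho\sigma$ is maximal consistent in $B\cup content(\sigma)$, so it contains the innocent formulas. It is the least candidate if we put $X$ before $Y$ whenever the first formula on which they differ lies in $X$.

Revision by ranking is a standard recipe. For finite bases it is Nebel's linear base revision [13], a special case of Brewka's preferred subtheories [3]. Liberatore [8] shows that in the related operation of merging propositional bases, no finite number of priority classes always suffices.

There is also earlier work on orderings as tools of discovery. Two forms of enumerative induction for the present paradigm are studied in [11], where one is shown to have maximal competence. Baltag, Gierasimczuk and Smets [1] prove that every solvable problem in their topological setting is solved by conditioning on a suitable preorder of possible worlds. Their preorders need not arise from rankings of formulas. Section 5 will show that this makes a difference.

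## 3. The weakest and the strongest revision

### 3.1. Shorter formulas first

If formulas are written in a finite alphabet, rule (a) yields a total ranking of length $\omega$, with ties broken alphabetically. The next theorem identifies what such rankings can do.

**(4) Theorem:** For every problem $\mathbf P$, the following are equivalent.

(a) Some ranking of length at most $\omega$ solves $\mathbf P$.

(b) There is a consistent $X\subseteq\mathcal L_{form}$ such that $\lambda\sigma\,.\,X\dotplus\sigma$ solves $\mathbf P$ for every revision function $\dotplus$.

(c) For every definite maxichoice revision function $\dotplus$ there is $B\subseteq\mathcal L_{form}$ such that $\lambda\sigma\,.\,B\dotplus\sigma$ solves $\mathbf P$.

The proof is in Section 6.2. Protecting the shorter formulas is thus as weak as a revision policy can be.

It is still good enough for many purposes. Continuing the work of [9], Theorem 22 of [12] establishes (b) for every solvable problem that partitions the models of a theory. On the other hand, Theorem 16 of [12] provides a solvable, feasible problem for which (c) fails. Length $\omega$ is therefore insufficient in general. This is the only lower bound on length that we can extract from earlier work on revision.

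### 3.2. Shallower formulas first

The *depth* of a formula is the greatest number of nested quantifiers in it.

**(5) Definition:** A *depth ranking* is a total ranking that orders formulas by increasing depth, breaking ties by a fixed enumeration of $\mathcal L_{form}$ of length $\omega$.

A depth ranking has length $\omega^2$. Rule (b) is an example.

**(6) Theorem:** Suppose that $\mathbf{Obs}=\mathcal L_{basic}$, and let $\rho$ be a depth ranking. For every solvable, feasible problem $\mathbf P$ there is a consistent $X\subseteq\mathcal L_{form}$ such that $\lambda\sigma\,.\,X\dotplus_\rho\sigma$ solves $\mathbf P$ efficiently.

See Section 6.3 for the proof. The first three blocks of $X$ complete the data to the basic diagram of a world, which eventually belongs to the right proposition. The remaining blocks recover the theory of that world, one quantifier at a time.

Under the same hypothesis on **Obs**, Theorems 14 and 15 of [12] construct a maxichoice function that efficiently solves all problems solvable by revision. Footnotes 9 and 10 of that essay ask whether a definite function can be used, either problem by problem or uniformly. Lemma (3) and Theorem (6) answer both questions.

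**(7) Corollary:** Suppose that $\mathbf{Obs}=\mathcal L_{basic}$. There is a single definite maxichoice revision function with which every problem solved by some revision-based scientist can be solved efficiently, from a consistent starting theory.

## 4. The length of rankings

### 4.1. No shorter ranking will do

One might suspect that the infinitely many blocks in Theorem (6) are an artifact of its proof. A ranking designed for a single problem may place formulas of any depth wherever it likes. Nevertheless, it may need the full length.

**(8) Theorem:** Suppose that **Sym** consists of a binary predicate and infinitely many constants, and that $\mathbf{Obs}=\mathcal L_{basic}$. There is a solvable, feasible problem that no ranking of length less than $\omega^2$ solves. Each of its propositions is the class of models of a complete theory.

The proof is given in Section 6.4. The problem is very easy, since its answer can be read from inequalities between constants. The difficulty lies in withdrawing an answer once it has been given. A formula is dropped only when the data and better ranked formulas refute it. Roughly speaking, data refute universal formulas, universal formulas refute $\forall\exists$ formulas, and so on. Each alternation of quantifiers costs a block.

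### 4.2. Every block counts

The last remark can be made exact.

**(9) Theorem:** Suppose that **Sym** consists of a binary predicate, infinitely many constants and infinitely many sentence letters, and that $\mathbf{Obs}=\mathcal L_{basic}$. For every $m\geq1$ there is a problem that is solved by a ranking of length $\omega\cdot(m+1)$ but by none of length at most $\omega\cdot m$.

For the proof, see Section 6.5. Both lower bounds exploit an infinite vocabulary. We have not determined the least sufficient length for finite vocabularies, beyond the bound given by Theorem (6).

## 5. Unobservable vocabulary

### 5.1. A problem that no ranking solves

Martin and Osherson expect their Theorem 14 to hold whenever **Obs** is closed under negation. For rankings, the corresponding extension fails as soon as one letter is hidden.

**(10) Theorem:** Suppose that **Sym** consists of sentence letters $q,p_0,p_1,\dots$, and that **Obs** consists of the basic formulas in which $q$ does not occur. There is a problem $\{P_0,P_1\}$ that is solved by a revision-based scientist with a consistent starting theory, but by no ranking of any length.

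In this problem, finitely many $p_k$ are true, and $q$ says whether their number is odd. The proof is in Section 6.6.

### 5.2. Theoretical terms

Now let the scientist introduce unobservable vocabulary of her own. Add new sentence letters $f_0,f_1,\dots$ to **Sym**, leaving **Obs** unchanged. Given a problem $\mathbf P$, let $\mathbf P^+$ result from replacing each proposition by the class of all expansions of its members. The new letters bear neither on the data nor on the question asked.

**(11) Theorem:**

(a) If $\mathbf P$ is solvable and feasible, then some ranking of length $\omega\cdot2$ solves $\mathbf P^+$.

(b) If $\mathbf P$ is the problem of Theorem (10), then no shorter ranking solves $\mathbf P^+$.

See Section 6.7 for the proof.

Hempel [4] asked what theoretical terms are good for, given that the observable consequences of a theory can be stated without them. For a scientist who revises by ranking, Theorems (10) and (11) provide an answer. A new letter can stand for an infinite theory, which can then be adopted or withdrawn as a unit. With such letters she can solve problems that are otherwise beyond her.

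## 6. Proofs

### 6.1. Basic facts about rankings

**(12) Lemma:** Let $\rho=(\varphi_\xi)_{\xi<\kappa}$ be a ranking.

(a) The data and the formulas kept before position $\xi$ imply $\varphi_\eta$ or $\neg\varphi_\eta$ for each $\eta<\xi$, according as $\varphi_\eta$ is kept or rejected.

(b) If a world satisfies $\rho[\sigma]$ and an extension $\tau$ of $\sigma$, then the same formulas are kept for $\tau$ as for $\sigma$.

(c) There is a ranking $\rho'=(\varphi'_\xi)_{\xi<\kappa}$ whose formulas are jointly consistent, such that $\rho'[\sigma]$ is equivalent to $\rho[\sigma]$ for all $\sigma$. Each $\varphi'_\xi$ is a Boolean combination of formulas $\varphi_\eta$ with $\eta\le\xi$.

(d) Suppose that $\Gamma$ is true in a world $w$ and implies every instance $\neg\varphi(\bar v)$ of $\neg\varphi(\bar x)$ that is true in $w$, where $\bar v$ is a tuple of variables. Then $\forall\bar x\varphi$ is consistent with $\Gamma$ if and only if it is true in $w$.

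*Proof:* Part (a) is immediate. Part (b) follows by induction on position, since kept formulas are true in the given world and rejected ones remain refuted. Part (d) holds because every element of $w$ is the value of a variable.

For (c), run $\rho$ on the empty data. If $\varphi_\xi$ is kept, put $\varphi'_\xi=\varphi_\xi$. Otherwise, choose a finite conjunction $\gamma$ of earlier kept formulas that refutes it, and put $\varphi'_\xi=\varphi_\xi\vee\gamma$. (An empty conjunction is a tautology.) All the $\varphi'_\xi$ follow from $\rho[\emptyset]$, so they are jointly consistent.

Now fix $\sigma$, and suppose that the two rankings yield equivalent sets before position $\xi$. If $\varphi_\xi$ was modified, these sets decide $\gamma$, by (a). If they imply $\gamma$, then $\varphi_\xi$ is rejected and $\varphi'_\xi$ adds nothing. If they imply $\neg\gamma$, they make $\varphi_\xi$ equivalent to $\varphi'_\xi$. So equivalence is preserved at every position. ■

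### 6.2. Proof of Theorem (4)

Clearly (b) implies (c). To derive (a) from (c), apply Lemma (3) to a total ranking of length $\omega$ and restrict that ranking to $B$.

To derive (b) from (a), we build a starting theory that is linearly ordered by implication. This device comes from the proof of Proposition 23 in [12].

Let $\rho=(\varphi_k)_{k<\omega}$ solve $\mathbf P$, padding with valid formulas if necessary. Each structure and assignment determine a sequence $t\in\{0,1\}^N$ of truth values for the $\varphi_k$. Order such sequences lexicographically. For a finite binary string $s$, the condition $t\geq s000\cdots$ is expressed by a formula $\chi_s$. Let $X$ be the set of consistent $\chi_s$. Of any two members of $X$, one implies the other. So $X$ is consistent, by compactness.

Fix $\sigma$, and suppose that $\chi\in X$ and $A\subseteq X$ are each consistent with $\sigma$. Any nonempty finite subset of $A\cup\{\chi\}$ follows from its strongest member, and so is consistent with $\sigma$. Thus $\chi$ is innocent. Hence, for every revision function, $X\dotplus\sigma$ consists of the data and exactly those members of $X$ that are consistent with them.

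Let $g$ be the characteristic sequence of the formulas that $\rho$ keeps for $\sigma$. It is the greatest sequence of truth values compatible with $\sigma$. So $X\dotplus\sigma$ says that $\sigma$ holds and $t\geq g$, which amounts to saying that $\sigma$ holds and $t=g$. By Lemma (12)a, this is equivalent to $\rho[\sigma]$. ■

### 6.3. Proof of Theorem (6)

The first three lemmas below require only that **Obs** be closed under negation.

Enumerate **Obs** as $\alpha_0,\alpha_1,\dots$, with each member occurring infinitely often. The *record* of a structure and assignment is the sequence of truth values they give to the $\alpha_k$. By compactness, the records form a closed subset $D$ of $\{0,1\}^N$. The clopen subsets of $D$ are those defined by Boolean combinations of observable formulas. Let $D_\sigma$ be the set of records that make $\sigma\in SEQ$ true, and $D_s$ the set of records that extend a binary string $s$.

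Call a world $w$ *safe for* $P$ if $MOD(Th(w))\subseteq P$. Such a world is for $P$.

If $\mathbf P$ is feasible and $\sigma$ is for $P\in\mathbf P$, then $\sigma$ is true in a world safe for $P$. To see this, take $Y$ as in Definition (1). Rename its free variables injectively, fixing those of $\sigma$, so that infinitely many variables are unused. This does not change $MOD(Y\cup content(\sigma))$. A satisfying assignment can now be made onto by altering it on the unused variables.

The next lemma adapts the familiar locking argument of Blum and Blum [2]. Compare the topological account of solvability in [7] and the tip-offs of [10].

**(13) Lemma:** Let $\mathbf P$ be nonempty, solvable and feasible. There are $P_0,P_1,\ldots\in\mathbf P$, not necessarily distinct, closed sets $C_0,C_1,\ldots\subseteq D$, and a countable set $G\subseteq\bigcup_iC_i$ with the following properties.

(a) The record of any world for $P\in\mathbf P$ lies in some $C_i$, and $P_i=P$ for every such $i$.

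(b) $G\cap C_i$ is dense in $C_i$, for all $i$.

(c) Each $a\in G$ is the record of a world $w_a$ that is safe for $P_i$ whenever $a\in C_i$.

*Proof:* Let $\Psi$ solve $\mathbf P$. Since $SEQ$ is countable, so is $\mathbf P$. Let $Z(P)$ be the set of records of worlds for $P$. For $d\in D$, let $\sigma(d,l)$ list in order the $\alpha_k$ with $k<l$ and $d(k)=1$. If $d$ is the record of a world, these sequences grow into an environment for it. Put
$$L(n,P)=\{d\in D\mid \Psi\text{ is correct for }P\text{ at }\sigma(d,l)\text{ for all }l\geq n\}.$$
This set is closed, and it misses $Z(P')$ for $P'\neq P$. Every member of $Z(P)$ lies in some $L(n,P)$. In particular, the sets $Z(P)$ are pairwise disjoint.

Consider a pair $(n,P)$ for which $F=L(n,P)\cap Z(P)$ is nonempty. If $D_s$ meets $F$, then closure under negation yields $\sigma$ for $P$ with $D_\sigma\subseteq D_s$. So for each such $s$ we may choose a world safe for $P$ whose record is in $D_s$. Let $G(n,P)$ be the set of these records, and let $C(n,P)$ be its closure.

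Then $F\subseteq C(n,P)$. A point of $C(n,P)$ outside $G(n,P)$ is a limit of records chosen for longer and longer strings. It therefore lies in the closure of $F$, hence in $L(n,P)$. So $C(n,P)$ misses $Z(P')$ for all $P'\ne P$.

List the pairs $(C(n,P),P)$ as $(C_i,P_i)$, with repetitions if necessary, and let $G$ be the union of the sets $G(n,P)$. This gives (a) and (b). Each member of $G$ is the record of a world safe for some proposition, so (c) follows from (a). ■

We next describe what a block of Boolean combinations of observable formulas does. Given a nonempty closed $K_0\subseteq D$ and clopen sets $U_0,U_1,\dots$, put $K_{n+1}=K_n\cap U_n$ if this is nonempty, and $K_{n+1}=K_n$ otherwise. The nonempty set $K_\infty=\bigcap_nK_n$ is the result of *sifting* $K_0$ through the $U_n$.

Fix the objects of Lemma (13), and write $\overline G$ for the closure of $G$. Thus $\overline G$ includes every $C_i$. Let $i_0,i_1,\dots$ take every value in $N$ infinitely often. Let $U_n$ be the set of records that agree on their first $n$ coordinates with some member of $C_0\cup\dots\cup C_{i_n}$.

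**(14) Lemma:** Sifting through these $U_n$ has the following properties.

(a) If $K_0=\overline G\cap D_\sigma\neq\emptyset$, then $K_\infty=C_i\cap W$ for some $i$ and some clopen $W$.

(b) Let $e$ be an environment for a world for $\mathbf P$ with record $d$, and let $i$ be least with $d\in C_i$. For all large $k$, if $C_i\cap D_{e[k]}\subseteq K_0\subseteq D_{e[k]}$ then $K_\infty=C_i\cap D_{e[k]}$.

*Proof:* Both parts rest on one observation. Suppose that membership in $W\subseteq D$ depends only on the first $n$ coordinates, that $W$ misses $C_j$ for all $j<i$, that $K_n\subseteq W$, and that $K_n$ meets $C_i$. Then $K_\infty=K_n\cap C_i$.

Indeed, let $l\geq n$. If $i_l<i$, then $U_l$ misses $W$ and is passed over. If $i_l\geq i$, then $U_l\supseteq C_i$, so $U_l$ is used and removes nothing from $K_n\cap C_i$. Since the $C_j$ are closed, the sets $U_l$ with $l\ge n$ and $i_l=i$ intersect in $C_0\cup\dots\cup C_i$. The observation follows.

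For (a), choose $n$ so that $D_\sigma$ depends only on the first $n$ coordinates. Then $K_n=\overline G\cap W$ for some $W$ that depends only on those coordinates. Being open, $W$ meets $G$, and hence some $C_i$. Apply the observation with the least such $i$.

For (b), choose $n$ so that the set $W$ of records sharing their first $n$ coordinates with $d$ misses $C_j$ for all $j<i$. For large $k$ we have $D_{e[k]}\subseteq W$. Each $U_l$ with $l<n$ either includes $W$ or misses it. So $K_n=K_0$, and the observation applies. ■

**(15) Lemma:** Let $F_0,F_1,\dots$ be nonempty closed subsets of $D$ such that $G\cap F_n$ is dense in $F_n$ for all $n$. There are clopen sets $V_0,V_1,\dots$ such that sifting any $F_n$ through them leaves a single point, which belongs to $G$.

*Proof:* We define a preferred next bit $b(s)$ for each binary string $s$, and set $V_k=\{d\in D\mid d(k)=b(d{\restriction}k)\}$. Sifting a closed set $F$ then traces a single path. From the string $s$, the path takes the preferred bit if some member of $F$ extending $s$ does so, and otherwise takes the other bit.

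We define $b$ in stages. Before stage $n$, its domain is the set of initial segments of finitely many members of $G$. Follow the path for $F_n$ as long as $b$ is defined. If it never leaves the domain, it is one of those finitely many members, and we do nothing.

Otherwise the path reaches a first string $s$ outside the domain. No extension of $s$ is in the domain. Choose $a\in G\cap F_n\cap D_s$, and put $b(a{\restriction}k)=a(k)$ for all $k\geq length(s)$. The path for $F_n$ is now $a$, and later stages do not disturb it. Values of $b$ that no stage assigns are arbitrary. ■

*Proof of Theorem (6):* We may assume that $\mathbf P\neq\emptyset$. Since $\mathbf{Obs}=\mathcal L_{basic}$, clopen sets of records correspond to quantifier-free formulas. Define a ranking $\pi$ of length $\omega^2$ as follows.

- Block 0 lists formulas for all the clopen sets that include $G$.
- Block 1 lists formulas for $U_0,U_1,\dots$.
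- Block 2 lists formulas for the sets $V_0,V_1,\dots$ that Lemma (15) provides for the countably many nonempty sets $C_i\cap W$ with $W$ clopen. Lemma (13)b ensures the required density.
- Block $n+3$ lists all formulas $\forall x\varphi$ where $\varphi$ has depth $n$.

Let $\sigma$ be for $\mathbf P$. Then $\overline G\cap D_\sigma$ is nonempty, and block 0 narrows $D_\sigma$ to this set. By Lemmas (14)a and (15), blocks 1 and 2 narrow it to a single $a\in G$.

We claim that the formulas kept before block $n+3$ are true in $w_a$ and, with the data, imply every formula of depth at most $n$ that is true in $w_a$. We have just seen this for $n=0$. Given the claim for $n$, Lemma (12)d shows that block $n+3$ keeps exactly its true members. By Lemma (12)a, the negations of its other members are implied. Every formula of depth $n+1$ is equivalent to a Boolean combination of members of this block and formulas of smaller depth. So the claim holds for $n+1$. Hence $\pi[\sigma]$ is equivalent to $Th(w_a)$.

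*The ranking $\pi$ solves $\mathbf P$.* Let $e$ be an environment for $P\in\mathbf P$, and take $i$ as in Lemma (14)b. Then $P_i=P$. For large $k$, the point $a$ selected on $e[k]$ lies in $C_i$. So $w_a$ is safe for $P$, and the conjecture is correct.

*It does so efficiently.* Suppose that a rival $\Theta$ never succeeds later than $\pi$, and succeeds earlier on an environment $e$ for $P$. Then at some $\sigma=e[k]$, the rival is correct for $P$ and $\pi$ is not. The world $w_a$ selected on $\sigma$ is thus safe for some $P'\neq P$. Extend $\sigma$ to an environment $e'$ for $w_a$. By Lemma (12)b, the success point of $\pi$ on $e'$ is at most $k$. So $\Theta$ must also be correct for $P'$ at $\sigma$. This is impossible, since $P$ and $P'$ are disjoint.

*Transfer to the depth ranking.* By Lemma (12)c we may take the formulas of $\pi$ to be jointly consistent, with those in block $j$ still of depth at most $j$. Each of these has infinitely many equivalents of depth exactly $j$, obtained by conjoining valid formulas. Replace the members of block $j$ in turn by such equivalents, choosing each to come later in $\rho$ than its predecessor. Let $X$ be the set of all the replacements. Then $X$ is consistent, and $X\dotplus_\rho\sigma$ is equivalent to $\pi[\sigma]$ for every $\sigma$. ■

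### 6.4. Proof of Theorem (8)

The plan is to force a ranking to accept every consistent formula on some occasion. This will limit the complexity of the formulas in each of its blocks. Given a set $H$ of sentences, we use "$H$-consistent" and "$H$-equivalent" for consistency and equivalence in the presence of $H$.

**(16) Definition:**

(a) A ranking $\rho$ is *exhaustive over* $H$ if for every $H$-consistent formula $\psi$ there is $\sigma\in SEQ$ with $\rho[\sigma]\models H\cup\{\psi\}$.

(b) Let $\mathcal F\subseteq\mathcal L_{form}$. An $\mathcal F$-*cover* of $\varphi$ is a consequence $\varphi^*$ of $H\cup\{\varphi\}$ such that every member of $\mathcal F$ that is $H$-consistent with $\varphi^*$ is $H$-consistent with $\varphi$.

**(17) Lemma:** Let $\mathbf{Obs}\subseteq\mathcal F\subseteq\mathcal F'$, where $\mathcal F$ and $\mathcal F'$ are closed under Boolean combinations and $H$-equivalence. Suppose that every formula has an $\mathcal F$-cover in $\mathcal F'$. Let $\rho=(\varphi_\xi)_{\xi<\kappa}$ be exhaustive over $H$, with $\varphi_\xi\in\mathcal F$ for all $\xi<\mu$. Then $\varphi_{\mu+k}\in\mathcal F'$ for every $k\in N$ with $\mu+k<\kappa$.

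*Proof:* We use induction on $k$. Put $\varphi=\varphi_{\mu+k}$. Let $\chi$ be any conjunction of $\varphi_\mu,\dots,\varphi_{\mu+k-1}$, each negated or not. By the induction hypothesis, $\chi\in\mathcal F'$. Let $(\chi\wedge\varphi)^*\in\mathcal F'$ be an $\mathcal F$-cover of $\chi\wedge\varphi$. We claim that
$$\psi=\chi\wedge(\chi\wedge\varphi)^*\wedge\neg\varphi$$
is not $H$-consistent.

Otherwise, choose $\sigma$ with $\rho[\sigma]\models H\cup\{\psi\}$. Let $\Gamma$ consist of the data and the formulas kept before position $\mu$. Then $\Gamma\subseteq\mathcal F$, and $\Gamma$ is $H$-consistent with $(\chi\wedge\varphi)^*$. By the definition of cover and compactness, $\Gamma\cup\{\chi,\varphi\}$ is consistent.

Since $\rho[\sigma]\models\chi$, those of $\varphi_\mu,\dots,\varphi_{\mu+k-1}$ that are kept occur unnegated in $\chi$. So $\varphi$ is consistent with the data and everything kept before it. It is therefore kept, which contradicts $\rho[\sigma]\models\neg\varphi$.

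By the claim, $\chi\wedge\varphi$ is $H$-equivalent to $\chi\wedge(\chi\wedge\varphi)^*$, which lies in $\mathcal F'$. Taking the disjunction over all $\chi$ gives $\varphi\in\mathcal F'$. ■

We now need theories in which covers exist but quantifier alternations cannot be removed. For this we use the back-and-forth trees familiar from computable model theory, as in Hirschfeldt and White [6], and prove the facts required.

Read $Rxy$ as "$y$ is a child of $x$." A *branch* of a rooted tree will mean the subtree at a child of the root. Define rooted trees $A_m\subseteq E_m$, with a common root, as follows.

- $A_0$ is a single node, and $E_0$ adds infinitely many leaves as its children.
- The branches of $A_{m+1}$ are infinitely many copies of $E_m$.
- $E_{m+1}$ adds infinitely many copies of $A_m$ as further branches.

Put $M_m=E_{m+1}$, and let $H_m$ be its complete theory in the vocabulary $\{R\}$. Let $a$ and $b$ be children of the root of $M_m$ whose branches are copies of $A_m$ and $E_m$ respectively. As usual, $\Sigma_j$ and $\Pi_j$ are the prenex classes with at most $j$ alternating groups of quantifiers, and $\Pi_0$ is the class of quantifier-free formulas.

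**(18) Lemma:**

(a) For each $k$, the automorphisms of $M_m$ have finitely many orbits on $k$-tuples, and each orbit is defined by a $\Sigma_{m+2}$ formula.

(b) The elements $a$ and $b$ lie in different orbits, but every $\Sigma_{m+1}$ formula true of $a$ is true of $b$.

*Proof:* Let $\theta_0(x)$ be $\exists yRxy$, and let $\theta_{j+1}(x)$ be $\exists y(Rxy\wedge\neg\theta_j(y))$. Then $\theta_j$ is equivalent to a $\Sigma_{j+1}$ formula. It holds at a node whose subtree is $E_j$ and fails at one whose subtree is $A_j$. In particular, $\theta_m$ separates $a$ from $b$.

For (a), close a tuple under ancestors. An isomorphism between two such finite sets extends to an automorphism, provided that it preserves the isomorphism type of the subtree at each node. This is because every node has either no children or infinitely many of each type. Since the height is bounded, there are finitely many orbits.

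A node at distance $l$ from the root, where $1\le l\le m+1$, has subtree $A_{m+1-l}$ or $E_{m+1-l}$, and $\theta_{m+1-l}$ says which. Nodes at distance $m+2$ are leaves, and the root is the node without a parent. So an orbit is defined by quantifying existentially over the ancestors and asserting a Boolean combination of $\Pi_{m+1}$ formulas. This gives (a).

For (b), consider rooted trees with tuples. Write $(M,\bar c)\sim_0(M',\bar d)$ if the tuples, each preceded by its root, satisfy the same atomic formulas. Write $(M,\bar c)\sim_{j+1}(M',\bar d)$ if every finite extension of either tuple can be matched by an extension of the other so that $\sim_j$ holds. Tuples related by $\sim_j$ satisfy the same $\Pi_j$ formulas.

These relations can be checked branch by branch. Suppose that a bijection pairs the branches of two trees, and that corresponding entries of two tuples are either both roots or lie in paired branches. If paired branches, with their subtuples, are always related by $\sim_j$, then so are the two trees with their tuples. This follows by induction on $j$, matching extensions separately in each pair of branches.

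We claim that $(A_j,\bar c)\sim_j(E_j,\bar c)$ for every tuple $\bar c$ in $A_j$. This is clear for $j=0$. Assume it for $j$. In particular, any two copies of $A_j$ or $E_j$, with empty tuples, are related by $\sim_j$.

Let $\bar c$ lie in $A_{j+1}$, and extend it in either $A_{j+1}$ or $E_{j+1}$. Match the elements of $A_{j+1}$ with themselves, pairing each branch they touch with itself. Pair each touched copy of $A_j$ in $E_{j+1}$ with an unused copy of $E_j$ in $A_{j+1}$, matching elements through the inclusion $A_j\subseteq E_j$. Pair the infinitely many remaining branches arbitrarily. All pairs are related by $\sim_j$, which proves the claim for $j+1$.

Finally, let $\bar c$ be any tuple in $M_m$. Pair the branch of $a$ with that of $b$, matching elements through $A_m\subseteq E_m$. Pair each other branch touched by $\bar c$ with an unused isomorphic branch, and pair the rest arbitrarily. By the claim, this yields $\bar d$ with $(M_m,a\bar c)\sim_m(M_m,b\bar d)$. Part (b) follows. ■

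**(19) Lemma:** Suppose that **Sym** consists of $R$, constants, and possibly sentence letters, and that $\mathbf{Obs}=\mathcal L_{basic}$. No ranking of length at most $\omega\cdot m$ is exhaustive over $H_m$.

*Proof:* Put $H=H_m$. Let $\mathcal F_j$ consist of the formulas that are $H$-equivalent to Boolean combinations of $\Pi_j$ formulas. Call the free variables, constants and letters of a formula its *parameters*. None occur in $H$. By Lemma (18)a, there are only finitely many formulas with parameters in a given finite set, up to $H$-equivalence.

Given $\varphi$, consider the $\Pi_{j+1}$ consequences of $H\cup\{\varphi\}$ whose parameters are among those of $\varphi$. Their conjunction is $H$-equivalent to a single formula $\varphi^*\in\mathcal F_{j+1}$. We verify that this is an $\mathcal F_j$-cover.

Suppose that $\alpha\in\mathcal F_j$ is not $H$-consistent with $\varphi$. Write $\neg\alpha$ in $\Pi_{j+1}$ form, up to $H$-equivalence. Remove the parameters foreign to $\varphi$, by universal quantification for variables and constants, and by conjoining both substitutions of truth values for letters. The result is one of the consequences considered, and in the presence of $H$ it implies $\neg\alpha$. So $\alpha$ is not $H$-consistent with $\varphi^*$.

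Now suppose that $\rho$ is exhaustive over $H$ and has length at most $\omega\cdot m$. By Lemma (17) and induction, block $j$ is included in $\mathcal F_{j+1}$. So $\rho[\sigma]\subseteq\mathcal F_m$ for every $\sigma$.

Let $\psi(v_0)$ define the orbit of $a$. By exhaustiveness and compactness, some $H$-consistent $\alpha\in\mathcal F_m$ implies $\psi(v_0)$. Give its letters truth values that preserve $H$-consistency, and quantify existentially over its remaining parameters other than $v_0$. Up to $H$-equivalence, we obtain a $\Sigma_{m+1}$ formula that defines a nonempty subset of the orbit of $a$, and hence the whole orbit. It is true of $a$ and false of $b$, contradicting Lemma (18)b. ■

*Proof of Theorem (8):* Let the constants be $c_0,c_1,\dots$. Enumerate as $(m_j,\psi_j)$ all pairs in which $\psi_j$ is a sentence consistent with $H_{m_j}$. Choose $0<k_0<k_1<\cdots$ so that $k_j$ exceeds the index of every constant in $\psi_j$.

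Since $H_{m_j}$ is complete, $M_{m_j}$ has an expansion that satisfies $\psi_j$. We may arrange that in this expansion $c_{k_j}\neq c_0$, and $c_k=c_0$ for all $k>k_j$. Let $P_j$ be the class of models of its complete theory, and put $\mathbf P=\{P_j\mid j\in N\}$.

The $P_j$ are pairwise disjoint, and $\mathbf P$ is clearly feasible. It is solved by conjecturing $P_j$ for the greatest $j$ such that $c_{k_j}\neq c_0$ has appeared in the data.

Suppose that $\rho$ solves $\mathbf P$, and let $\psi(\bar v)$ be $H_m$-consistent, with free variables $\bar v$. Choose distinct constants $\bar c$ that do not occur in it, and $j$ with $(m_j,\psi_j)=(m,\psi(\bar c))$. Take an environment $e$ for a world for $P_j$ in which $\bar v=\bar c$. For large $k$, these equations occur in $e[k]$, and $\rho[e[k]]$ implies $H_m\cup\{\psi(\bar c)\}$. It therefore implies $\psi(\bar v)$ as well.

So $\rho$ is exhaustive over every $H_m$. By Lemma (19), its length is at least $\omega^2$. ■

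### 6.5. Proof of Theorem (9)

Fix $m\geq1$, and put $H=H_m$. Let the letters be $p_0,p_1,\dots$. Let $\psi_0,\psi_1,\dots$ list the $H$-consistent sentences without letters, each infinitely often. For nonempty finite $I\subseteq N$, let $Q_I$ be the class of models of $H\cup\{\psi_{\max I}\}$ in which $p_k$ holds exactly for $k\in I$. Let $\mathbf Q$ be the problem formed by the $Q_I$.

*The lower bound.* Suppose that $\rho$ solves $\mathbf Q$, and let $\psi(\bar v)$ be $H$-consistent. Give its letters truth values that preserve $H$-consistency, and replace $\bar v$ by distinct constants $\bar c$ not occurring in it. The result is $\psi_t$ for some $t$ exceeding the indices of those letters. Let $I$ consist of $t$ and the indices of the letters made true.

Take an environment for a world for $Q_I$ in which $\bar v=\bar c$. The late conjectures of $\rho$ on it imply $H\cup\{\psi(\bar v)\}$. So $\rho$ is exhaustive over $H$, and by Lemma (19) its length exceeds $\omega\cdot m$.

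*The upper bound.* We need the following fact.

**(20) Lemma:** For every letter-free formula $\delta$ there is a universal formula $\delta^\circ$, with no parameters beyond those of $\delta$, such that:

(a) $H\cup\{\delta\}\models\delta^\circ$;

(b) every quantifier-free formula consistent with $\delta^\circ$ is consistent with $H\cup\{\delta\}$.

In particular, $\delta^\circ$ implies every universal consequence of $H\cup\{\delta\}$.

*Proof:* Consider finite forests of height at most $m+2$ with an interpretation of the parameters of $\delta$. Label each node by the set of parameters that name it. Higman's lemma [5] states that the finite sequences over a well-quasi-order are well-quasi-ordered by termwise embedding into subsequences. Applying it inductively on height shows that these forests are well-quasi-ordered by label-preserving embedding as induced substructures.

Call such a forest *bad* if it has no embedding into $M_m$ under which its parameters satisfy $\delta$. There is then a finite list of bad forests such that every bad forest contains a copy of one on the list. Let $\delta^\circ$ say that $R$ is a forest of height at most $m+2$ containing no such copy. This is a universal formula, and (a) is clear.

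For (b), take a model of $\delta^\circ$ and the given formula. The finitely many elements named in this formula or in $\delta$ form a forest that is not bad. Embed it into $M_m$, leaving the truth values of letters unchanged. The final assertion follows from (b) by instantiating a negated universal consequence with new variables. ■

By Lemma (12)a, a block may be specified adaptively, with the next formula depending on which earlier ones were kept. We need only take the disjunction, over the finitely many patterns of earlier outcomes, of the formula describing the pattern conjoined with the formula to be offered in that case.

Fix a sequence $\eta_0,\eta_1,\dots$ of letter-free formulas in which each occurs infinitely often. Arrange also that for each letter-free $\exists x\eta$, infinitely many terms have the form $\exists x\eta\to\eta(v/x)$, where $v$ occurs neither in $\exists x\eta$ nor in any earlier term.

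Block 0 maintains an auxiliary formula $\delta$, initially a valid letter-free sentence. Its stage $t$ has three steps.

1. Offer $\neg p_t$.
2. If it is rejected, replace $\delta$ by the conjunction of $\psi_t$ and all formulas kept so far at step 3.
3. Offer $(\delta\wedge\eta_t)^\circ$. If it is kept, replace $\delta$ by $\delta\wedge\eta_t$.

For $1\le j\le m$, block $j$ lists all $\Pi_{j+1}$ formulas. The sentences of $H$ are interleaved with block $m$.

Let $e$ be an environment for a world $u$ for $Q_I$, and put $t^*=\max I$. Imagine running block 0 through step 2 of stage $t^*$, keeping exactly the formulas true in $u$. Finitely many formulas are offered, all universal. Let $\sigma=e[k]$ be long enough to refute the false ones among them. Then the real run on $\sigma$ agrees with the imagined one up to that point, and leaves $\delta$ true in $u$.

From then on, every $\neg p_t$ offered is kept. Moreover, two conditions are maintained: $H\cup\{\delta\}$ is consistent with $\sigma$, and it implies all formulas kept at step 3. Indeed, given these conditions, Lemma (20) shows that $(\delta\wedge\eta_t)^\circ$ is kept exactly when $H\cup\{\delta\wedge\eta_t\}$ is consistent with $\sigma$.

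Let $\Delta$ consist of $H$, the data, the description of the letters given by $I$, and the values of $\delta$ from step 2 of stage $t^*$ onward. Then $\Delta$ is consistent and decides every formula. It has a variable as witness for each of its existential consequences, because a witnessing term $\eta_t$ is always added to $\delta$ when its variable is foreign to $\sigma$. By Henkin's construction, $\Delta$ is equivalent to $Th(w)$ for some world $w$.

The formulas kept in block 0 are true in $w$. With the data they decide all letters. They also imply every letter-free universal formula true in $w$, since that formula recurs as some $\eta_t$ with $t>t^*$ and follows from $(\delta\wedge\eta_t)^\circ$. So all $\Pi_1$ formulas true in $w$ are implied.

By Lemma (12)d and induction, each later block keeps exactly its members that are true in $w$. The final conjecture thus implies $H$ and every $\Pi_{m+1}$ formula true in $w$. Since every element of $w$ is named by a variable, it implies every $\Sigma_{m+2}$ formula true in $w$. By Lemma (18)a, one of these is $H$-equivalent to $\psi_{t^*}$. So the conjecture is correct for $Q_I$. ■

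### 6.6. Proof of Theorem (10)

Let $H$ say that the domain is infinite. Let $P_0$ consist of the models of $H$ in which $q$ is false and the number of true $p_k$ is finite and even. Let $P_1$ consist of those in which $q$ is true and this number is finite and odd.

To solve the problem by revision, we use conditionals in the manner of [12, Proposition 48]. Let $X$ be the set of sentences true in an infinite structure in which all letters are false. If no $p_k$ occurs unnegated in $\sigma$, then $X$ is consistent with $\sigma$ and is retained. If some $p_k$ does, then $X$ contains $p_k\to\varphi$ for every sentence $\varphi$. Take a member of $P_0\cup P_1$ whose true letters $p_l$ are those asserted in $\sigma$. Let the revision retain the data, the innocent formulas, and those conditionals whose consequents hold in this structure. The resulting scientist is correct once all true $p_l$ have appeared.

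Now suppose that a ranking $\rho$ solves $\{P_0,P_1\}$. We show that it is exhaustive over $H$. Let $\psi$ be $H$-consistent. By quantifier elimination for infinite sets, we may take $\psi$ to be quantifier-free. Choose a world that satisfies $H\cup\{\psi\}$, and adjust the letters $p_k$ foreign to $\psi$ so that it is for $P_0$ or $P_1$. On an environment for this world, late conjectures imply $H$, the right value of $q$, and the right values of the other atomic formulas in $\psi$. So they imply $\psi$.

Let $\mathcal F=\mathcal F'$ consist of the formulas that are $H$-equivalent to formulas without $q$. Any $\varphi$ has an $\mathcal F$-cover in $\mathcal F$, namely the disjunction of the two results of substituting a truth value for $q$. By Lemma (17) and transfinite induction, every formula of $\rho$ lies in $\mathcal F$.

Hence reversing $q$ in an infinite model of $\rho[\sigma]$ yields another model. So $MOD(\rho[\sigma])$ is never a nonempty subset of $P_0$ or of $P_1$, a contradiction. ■

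### 6.7. Proof of Theorem (11)

For (a), we may assume that $\mathbf P\ne\emptyset$. Apply Lemma (13) in the original vocabulary, and enumerate $G$ as $a_0,a_1,\dots$, with repetitions if necessary. Block 0 lists formulas for $U_0,U_1,\dots$ in order, interleaved with all conditionals $f_n\to\varphi$ for $\varphi\in Th(w_{a_n})$. Block 1 lists $f_0,f_1,\dots$.

Making the new letters false satisfies all the conditionals. So they are all kept, and they do not affect the sifting. Let $e$ be an environment for $P\in\mathbf P$, take $i$ as in Lemma (14)b, and let $k$ be large. Then block 0 narrows the records to the nonempty set $C_i\cap D_{e[k]}$.

A letter $f_n$ is consistent with the outcome of block 0 exactly when $a_n$ belongs to this set. By Lemma (13)b, some $a_n$ does. The first such $f_n$ is kept, so the conjecture implies $Th(w_{a_n})$. Since $w_{a_n}$ is safe for $P_i=P$, the conjecture is correct.

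For (b), write $P_0^+,P_1^+$ for the two propositions of $\mathbf P^+$. Suppose that a ranking $\rho$ of length less than $\omega\cdot2$ solves it. By padding, we may take its length to be $\omega+l$ with $l$ finite. Let $t(\sigma)\in\{0,1\}^l$ indicate which of the last $l$ formulas are kept for $\sigma$. Call $\sigma$ *settled* if $\rho$ is correct for $P_0^+$ or for $P_1^+$ at $\sigma$. Among the settled sequences, choose $\sigma$ with $t(\sigma)$ lexicographically least. By symmetry, suppose that $\rho$ is correct for $P_0^+$ there.

By compactness, choose $n$ so large that the set $\Gamma$, consisting of $content(\sigma)$ and the formulas kept among the first $n$, has two properties.

- Together with the formulas kept among the last $l$, it implies $\neg q$.
- It refutes each rejected formula among the last $l$, together with the earlier kept formulas among the last $l$.

Take a model of $\rho[\sigma]$, which belongs to $P_0^+$. Make its assignment onto by changing only variables foreign to $\Gamma$, and reverse a letter $p_k$ foreign to $\Gamma$. The resulting world $w$ satisfies $\Gamma$. Reversing $q$ as well gives a world for $P_1^+$ with the same environments. So $\rho$ is correct for $P_1^+$ at some extension $\tau$ of $\sigma$ that is true in $w$.

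By Lemma (12)b, applied to the first $n$ formulas, $\Gamma\subseteq\rho[\tau]$. Since $\rho[\tau]\models q$, the first property gives $t(\tau)\neq t(\sigma)$. By the second, the first difference is at a formula kept for $\sigma$ and rejected for $\tau$. So $\tau$ is settled and $t(\tau)<t(\sigma)$, contradicting the choice of $\sigma$. ■
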